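# Dimension-free duality between polyhedral lower approximation and quantization in Gaussian space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation of a convex function by a maximum of $n$ affine functions is related to the quantization of the Monge–Ampère measure of its conjugate. The known form of this duality is a Hölder estimate whose constants depend on the dimension. We prove a linear, dimension-free form for approximation from below. The reference measure is Gaussian or, more generally, subgaussian with a Gaussian component.

For sublinear functions, the best error at a given confidence level is equivalent to a multiscale quantization error. The equivalence holds up to a polynomial change of budget, a small change of confidence, and a factor $\log n$ that cannot be improved. Moreover, an optimal quantizer with polynomially many atoms contains $n$ atoms whose mean error is within a factor $1+\eta$ of the optimum. This holds up to an additive term, of order $1/n$ times the $L_2$ error of one tangent.

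For general convex functions, the lower bound and the result on quantizers hold for the Monge–Ampère measure of a contracted reference measure. Finally, for the Gaussian measure and $n^\theta$ trial points chosen in advance, $\theta>1$, the optimal asymptotic approximation ratio is $\sqrt\theta/(\sqrt\theta-1)$.

## I. Introduction

### A. Motivation

Max-plus methods [2], [3] and stochastic dual dynamic programming [4] store a value function as a maximum of a few minorants. In dimension $d$, the error with $n$ pieces is of order $n^{-2/d}$ for smooth, strongly convex functions [3]. In high dimension, these methods can therefore be accurate only on much simpler functions. One would like to know which functions these are, and how to find their pieces.

Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet [1] approached both questions through the law $\mu$ of $\nabla u$ under a reference measure $\rho$. This law is the Monge–Ampère measure of the conjugate $u^*$. They proved that the best $L_2(\rho)$ error with $n$ pieces lies between $C_L\,\mathcal Q_n^2(\mu)^3$ and $C_R\,\mathcal Q_n^1(\mu)^{1/2}$, where $\mathcal Q_n^r$ is the quantization error of order $r$. They then proposed to prune a polyhedral function by clustering its (slope, intercept) pairs.

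The constants in that estimate depend on $d$, and its two exponents differ by a factor of six. The clustering also has no approximation ratio relative to the best pruning. It is thus left open whether quantization is the right tool in high dimension.

### B. Contribution

We answer this question for approximation from below, which is the kind that pruning produces. We assume that $\rho$ is subgaussian with constant $\kappa$ and is the convolution of some measure with the standard Gaussian. It need not be log-concave. The function $u$ is any convex function in $L_2(\rho)$. Let $\mu_s$ be the law of $\nabla u(s\xi)$ for $\xi\sim\rho$. When $u$ is sublinear, $\mu_s=\mu$ for all $s>0$. None of our constants depends on $d$ or on $u$.

*Optimal values.* Theorem 3 bounds the best error at a given confidence level on both sides by a multiscale quantization error. Both bounds are linear. The upper bound uses $\mu$ with budget $n$. The lower bound uses $\mu_s$, for $s$ close to $1$, with budget $n^{18}$, and it loses a factor $\log n$. This loss is unavoidable, and so is the contraction for general convex functions (Proposition 4).

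*Optimal solutions.* The logarithm disappears when solutions are compared. Quantize the law of the tangent at $s\xi$ optimally, in the Euclidean norm, with polynomially many atoms. Theorem 4 shows that some $n$ of these atoms have mean error at most $(1+\eta)/(1-s)$ times the optimum, plus an additive term of order $1/n$. The same quantizer works for every measure of bounded density with respect to $\rho$.

*Random trial points.* Theorem 5 gives a similar guarantee for independent samples. In the Gaussian case it attains, asymptotically, the best ratio available to any non-adaptive choice of trial points (Theorem 6).

The proofs rest on two facts about a cell on which $u$ is nearly affine. After contraction, the tangents that are accurate on the cell have polynomially large mass. Their slopes can also be covered by polynomially many small Euclidean balls. An optimal quantizer must place an atom near the heaviest of these balls.

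### C. Related work

The duality of [1] relies on the stability theorem of Delalande and Mérigot [5]. For strongly log-concave sources, Ruan [6] has since proved that Brenier potentials are Lipschitz in $W_2$ with a dimension-free constant; see also Letrouit and Manole [7]. This gives a dimension-free upper bound when the approximant may lie on either side of $u$. It gives no lower bound and no comparison with the optimal error.

De, Nadimpalli, O'Donnell and Servedio [8] used generic chaining to sparsify suprema of Gaussian processes, with a worst-case bound in terms of the Gaussian width. Our upper bounds on values are standard chaining arguments in the same spirit. For one piece and a sublinear function, the lower bound is essentially Talagrand's majorizing measure theorem [9], which Liu [10] expressed through rate-distortion functions. To our knowledge, the lower bound for general $n$ and the transfer of solutions are new.

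Proposition 2 is a non-symmetric relative of the link between small ball probabilities and metric entropy, due to Kuelbs and Li [11]. Its proof uses the Wills functional, whose relation to covering numbers and truncated chaining is studied in [12], [13].

Best and random polytopes have mostly been studied for smooth bodies, in fixed dimension, as $n\to\infty$ [14], [15]. Small candidate sets containing near-optimal centers are classical for $k$-means [16] and for Bregman divergences comparable to a quadratic form [17]. We make no such assumption on $u$.

Section II collects notation and tools. Section III proves the duality. Section IV applies it to convex bodies and shows that the losses are optimal.

## II. Preliminaries

### A. Notation

Throughout, $n\ge2$, and $C$ denotes a universal constant that may change from line to line.

- $G$ is a standard Gaussian vector in $\mathbb R^d$, with law $\gamma$.
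- For $A\subset\mathbb R^d$, we write $h_A(x)=\sup_{q\in A}\langle q,x\rangle$, and $g(A)=\mathbb E\,h_A(G)$ is the Gaussian width.
- An affine function $\ell(x)=\langle q,x\rangle-p$ is identified with $(q,p)\in\mathbb R^{d+1}$, and $|\ell|$ is the Euclidean norm of this vector.
- For a finite set $S$ of affine functions, $u_S=\max_{\ell\in S}\ell$.

**Standing assumption.** The measure $\rho$ is the law of $\xi=\xi_0+G$, with $\xi_0$ independent of $G$, and
$$\mathbb E\,e^{\langle y,\xi\rangle}\le e^{\kappa^2|y|^2/2}\qquad\text{for all }y\in\mathbb R^d .$$
The function $u:\mathbb R^d\to\mathbb R$ is convex and belongs to $L_2(\rho)$.

Then $\xi$ is centered, $I\preceq\operatorname{Cov}\xi\preceq\kappa^2I$, and $\kappa\ge1$. For $\rho=\gamma$ we take $\kappa=1$. If $\xi_0$ has independent centered coordinates in $[-R,R]$, we may take $\kappa^2=1+R^2$.

Let $\pi\le\rho/\tau$ be a probability measure with mean $c$. Jensen's inequality gives $e^{\langle y,c\rangle}\le\tau^{-1}e^{\kappa^2|y|^2/2}$. Optimizing in $y$, and arguing in the same way for $G$ and an event $\Omega$, we get
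$$|c|\le\kappa\sqrt{2\log(1/\tau)},\qquad |\mathbb E[G\mid\Omega]|\le\sqrt{2\log(1/\mathbb P(\Omega))}.\tag{1}$$

### B. Monge–Ampère measure and quantization

Let $t_z$ be a tangent of $u$ at $z$, that is, an affine minorant with $t_z(z)=u(z)$. It is unique for almost every $z$. We fix a tangent $t_0$ at the origin and set
$$\Lambda=\|u-t_0\|_{L_2(\rho)} .$$

**Definition 1.** For $0<s\le1$, let $\rho_s$ be the law of $s\xi$. The *Monge–Ampère measure* $\mu_s=\operatorname{MA}_{\rho_s}(u^*)$ is the law of $\nabla u(s\xi)$. The *lifted* measure $\hat\mu_s$ is the law of $t_{s\xi}$ in $\mathbb R^{d+1}$.

If $u$ is polyhedral, $\hat\mu_s$ is carried by the vertices of the lifted Newton polytope of [1]. If $u$ is sublinear, then $\mu_s=\mu_1$ and $\hat\mu_s=\mu_1\otimes\delta_0$. We shall use the exponent
$$\alpha=\Big(1+\kappa\,\frac{1-s}{s}\Big)^2,$$
which equals $s^{-2}$ in the Gaussian case.

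The quantization error of order $r>0$ is
$$\mathcal Q_m^r(\mu)=\inf_{|T|\le m}\Big(\int\operatorname{dist}(y,T)^r\,d\mu(y)\Big)^{1/r}.$$
An *optimal $m$-quantizer* is the support of a measure with at most $m$ atoms that is closest to $\mu$ in $W_2$. It exists if $\mu$ has a second moment, it attains $\mathcal Q_m^2(\mu)$, and each of its atoms is the mean of $\mu$ on its Voronoi cell [18, Section 4]. In particular, the atoms of an optimal quantizer of $\hat\mu_s$ are minorants of $u$.

### C. Gaussian inequalities

A sequence $\mathbf T=(T_j)_{j\ge0}$ of nonempty subsets of $\mathbb R^d$ is *$n$-admissible* if $|T_j|\le n^{2^j}$ for all $j$. For any sequence of nonempty sets we write
$$Z_{n,\mathbf T}(y)=\sum_{j\ge0}\sqrt{2^j\log n}\;\operatorname{dist}(y,T_j).$$

**Theorem 1** (Talagrand [9, Theorem 2.10.1]). *For every bounded nonempty $A\subset\mathbb R^d$, there is an $n$-admissible $\mathbf T$ with $Z_{n,\mathbf T}\le C\,g(A)$ on $A$.*

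The usual statement gives sets $U_i$ with $|U_i|\le2^{2^i}$ and $\sum_i2^{i/2}\operatorname{dist}(y,U_i)\le Cg(A)$ on $A$. To get the form above, take $T_j=U_{i_0+j}$, where $2^{2^{i_0}}\le n<2^{2^{i_0+1}}$.

**Theorem 2** (functional Santaló inequality [19]). *If $\psi$ is convex and $0<\int e^{-\psi}<\infty$, then*
$$\int e^{-\psi(y)}dy\;\cdot\inf_{b\in\mathbb R^d}\int e^{\langle b,x\rangle-\psi^*(x)}dx\le(2\pi)^d .$$

We also use three classical facts.

- A convolution of log-concave functions is log-concave [20].
- If $H$ is $D$-Lipschitz, then $\mathbb E\,e^{\lambda(H(G)-\mathbb EH(G))}\le e^{\lambda^2D^2/2}$ for all real $\lambda$.
- For $a\ge0$, the cap $\{x_1\ge a\}$ of the unit sphere of $\mathbb R^d$ has normalized measure at most $e^{-da^2/2}$ [21, Lemma 2.2].

## III. Dimension-free Duality between Polyhedral Approximation and Quantization

We first study a single cell. We then compare the optimal values of the two problems, and finally their solutions.

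### A. Minorants that are accurate on a cell

For a probability measure $\pi\le\rho/\tau$ and $w>0$, define
$$\mathcal G(\pi,w)=\Big\{\ell\text{ affine}:\ \ell\le u,\ \int(u-\ell)\,d\pi\le w\Big\}.$$
If $c$ is the mean of $\pi$ and $\bar u=\int u\,d\pi$, a minorant $\ell$ belongs to this set exactly when
$$\bar u-w\le\ell(c)\le\bar u.\tag{2}$$

The first proposition shows that such minorants have large mass under $\hat\mu_s$.

**Proposition 1.** *Let $0<s<1$ and $\varepsilon>0$.*

*(a) Let $\ell\le u$ be affine, and let $K$ be a Borel set on which $u-\ell\le\varepsilon$. Suppose that $\rho(K)\ge\tau>0$ and $|c|\le\kappa\sqrt{2\log(1/\tau)}$. Then $K'=(1-s)c+sK$ satisfies $\rho_s(K')\ge\tau^\alpha$, and*
$$t_z(c)\ge\ell(c)-\frac{s\varepsilon}{1-s}\qquad\text{for all }z\in K'.$$

*(b) If $\pi\le\rho/\tau$ and $\mathcal G(\pi,\varepsilon)\ne\emptyset$, then for $0<\eta\le1$,*
$$\hat\mu_s\Big(\mathcal G\big(\pi,\tfrac{1+\eta}{1-s}\,\varepsilon\big)\Big)\ge(\eta\tau/2)^\alpha .$$

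*Proof.* (a) Put $\lambda=(1-s)/s$. Translating $G$ and applying Jensen's inequality gives
$$\begin{aligned}\rho_s(K')=\mathbb P(\xi-\lambda c\in K)&=\mathbb E\big[\mathbf 1_K(\xi)\,e^{-\lambda\langle c,G\rangle-\lambda^2|c|^2/2}\big]\\&\ge\rho(K)\exp\big(-\lambda\langle c,\mathbb E[G\mid\xi\in K]\rangle-\lambda^2|c|^2/2\big).\end{aligned}$$
By (1), this is at least $\tau^{1+2\lambda\kappa+\lambda^2\kappa^2}=\tau^\alpha$.

Let $z=(1-s)c+sx$ with $x\in K$. The affine function $f=t_z-\ell$ satisfies $f(z)\ge0$ and $f(x)\le\varepsilon$. Hence $0\le(1-s)f(c)+s\varepsilon$, as claimed.

(b) Take $\ell\in\mathcal G(\pi,\varepsilon)$ and $K=\{u-\ell\le(1+\eta)\varepsilon\}$. Markov's inequality gives $\pi(K)\ge\eta/2$, so $\rho(K)\ge\eta\tau/2$. By (1), part (a) applies with $c$ the mean of $\pi$ and with $\eta\tau/2$ in place of $\tau$. For $z\in K'$ we obtain
$$\int(u-t_z)\,d\pi\le\varepsilon+\frac{s(1+\eta)\varepsilon}{1-s}\le\frac{1+\eta}{1-s}\,\varepsilon.\qquad\blacksquare$$

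The second proposition shows that the slopes of these minorants form a small set.

**Proposition 2.** *Let $\pi\le\rho/\tau$, and let $A$ be the set of slopes of the elements of $\mathcal G(\pi,w)$.*

*(a) For every $r>0$, the set $A$ is covered by at most $16\,\tau^{-2}e^{8w^2/r^2}$ balls of radius $r$.*

*(b) Every nonempty $A_0\subset A$ of diameter at most $D$ satisfies $g(A_0)\le w+D\sqrt{2\log(1/\tau)}$.*

*(c) If $\tau\ge n^{-2}$, there is a sequence $\mathbf T$ with $|T_j|\le n^{16+2^j}$ and $Z_{n,\mathbf T}\le Cw$ on $A$.*

*Proof.* Let $c$ be the mean of $\pi$. If $\ell\in\mathcal G(\pi,w)$ has slope $q$, then (2) gives
$$\langle q,x-c\rangle=\ell(x)-\ell(c)\le u(x)-\bar u+w .$$
Thus $\int h_{A_0}(x-c)\,d\pi(x)\le w$ for every finite nonempty $A_0\subset A$.

For $\lambda>0$ and $b\in\mathbb R^d$, put $F_b=\exp(\langle b,\cdot\rangle-\lambda h_{A_0})$. Jensen's inequality under $\pi$, followed by conditioning on $\xi_0$, yields
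$$\tau e^{-\lambda w}\le\tau\int F_b(x-c)\,d\pi(x)\le\mathbb E F_b(\xi-c)\le\sup_y\mathbb E F_b(G+y).\tag{3}$$
We apply (3) with two choices of $b$.

(a) Let $A_0\subset A$ consist of $M$ points at mutual distances at least $r$. Set
$$\lambda=\frac{\sqrt{8\log(2M)}}{r},\qquad\psi=\tfrac12\operatorname{dist}(\cdot,\lambda\operatorname{conv}A_0)^2 .$$
Then $\psi^*=\lambda h_{A_0}+\frac12|\cdot|^2$.

For distinct $q,q'\in A_0$, the point $\lambda q+G$ is at least as close to $\lambda q'$ as to $\lambda q$ with probability at most $e^{-\lambda^2r^2/8}=1/(2M)$. It therefore lies in the Voronoi cell of $\lambda q$ with probability at least $1/2$. Since $\psi(y)\le|y-\lambda q|^2/2$, summing over the cells gives
$$(2\pi)^{-d/2}\int e^{-\psi}\ge M/2 .$$
Theorem 2 now shows that $\inf_b\mathbb EF_b(G)\le2/M$.

The map $b\mapsto\mathbb EF_b(G)$ is smooth and coercive. At a minimizer $b$ we have $\mathbb E[G\,F_b(G)]=0$. This vector is also the gradient at $y=0$ of the positive log-concave function $y\mapsto\mathbb EF_b(G+y)$. That function is therefore maximal at $0$, and (3) gives $\tau e^{-\lambda w}\le2/M$. Hence
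$$\log(2M)\le\log(4/\tau)+\lambda w\le\log(4/\tau)+\tfrac12\log(2M)+4w^2/r^2 .$$
So $M\le16\tau^{-2}e^{8w^2/r^2}$, and a maximal $r$-separated subset of $A$ provides the covering.

(b) We may assume that $A_0$ is finite. Let $a=\mathbb E\nabla h_{A_0}(G)\in\operatorname{conv}A_0$ and $H=h_{A_0}-\langle a,\cdot\rangle$. The function $H$ is convex and $D$-Lipschitz. The convex function $y\mapsto\mathbb EH(G+y)$ has zero gradient at $0$, so it is everywhere at least $g(A_0)$. Taking $b=\lambda a$ in (3) and using Gaussian concentration, we get
$$\tau e^{-\lambda w}\le e^{-\lambda g(A_0)+\lambda^2D^2/2}.$$
Optimizing in $\lambda$ proves (b).

(c) Apply (a) with $r=w/\sqrt{\log n}$. This splits $A$ into at most $16n^{12}\le n^{16}$ sets of diameter at most $2r$. By (b), each has width at most $5w$. Apply Theorem 1 to each set, and take the union of the resulting sequences level by level. $\blacksquare$

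### B. Comparison of the optimal values

For $\delta\ge0$, we define the approximation error and the multiscale quantization error at confidence $1-\delta$:
$$\mathcal P_n(u,\delta)=\inf\big\{\varepsilon>0:\ \rho(u-u_S>\varepsilon)\le\delta\text{ for some set }S\text{ of at most }n\text{ affine minorants}\big\},$$
$$\Gamma_n(\mu,\delta)=\inf\big\{\varepsilon>0:\ \mu(Z_{n,\mathbf T}>\varepsilon)\le\delta\text{ for some }n\text{-admissible }\mathbf T\big\}.$$
The second quantity depends only on the Euclidean geometry of $\mu$.

**Theorem 3.** *Under the standing assumption, let $\delta\ge1/n$, $0<\eta\le1$ and $s=\big(1+\frac{\eta}{6\kappa\log n}\big)^{-1}$. Then*
$$\frac{\eta}{C\kappa\log n}\;\Gamma_{n^{18}}\big(\mu_s,\ \delta+\eta+\tfrac1n\big)\ \le\ \mathcal P_n(u,\delta)\ \le\ 14\kappa\;\Gamma_n\big(\mu_1,\ \delta-\tfrac1n\big).$$
*If $u$ is sublinear, the same measure $\mu_s=\mu_1$ appears on both sides.*

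*Proof. Upper bound.* Let $\mathbf T$ be $n$-admissible, and suppose that $A=\{Z_{n,\mathbf T}\le\varepsilon\}$ satisfies $\mu_1(A)\ge1-\delta+1/n$. Let $P_jy$ be a point of $T_j$ nearest to $y$.

The set $T_j\times T_{j+1}$ has at most $n^{3\cdot2^j}$ elements. By the subgaussian tail bound, outside an event of probability at most $\sum_j2n^{-3\cdot2^j}\le1/n$, we have
$$|\langle y'-y'',\xi\rangle|\le\kappa\sqrt{12\cdot2^j\log n}\;|y'-y''|$$
for all $j$ and all $(y',y'')\in T_j\times T_{j+1}$. For $y\in A$, the points $P_jy$ converge to $y$. Telescoping then gives
$$|\langle y-P_0y,\xi\rangle|\le2\sqrt{12}\,\kappa\varepsilon\qquad\text{for all }y\in A.\tag{4}$$

Partition $A\cap\operatorname{dom}u^*$ into at most $n$ classes according to the value of $P_0$. In each class, choose a slope $q$ that minimizes $u^*$ up to $\varepsilon/10$. This is possible because $u^*\ge-u(0)$. Let $S$ consist of the minorants $\langle q,\cdot\rangle-u^*(q)$.

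With probability at least $1-\delta$, inequality (4) holds and $y=\nabla u(\xi)$ lies in $A$. If $q$ represents the class of $y$, then
$$u(\xi)-u_S(\xi)\le\langle y-q,\xi\rangle+u^*(q)-u^*(y)\le4\sqrt{12}\,\kappa\varepsilon+\varepsilon/10\le14\kappa\varepsilon .$$

*Lower bound.* Let $\ell_1,\dots,\ell_n$ be minorants with $\rho(u-\max_k\ell_k>\varepsilon)\le\delta$. Let $L_k$ be the set on which $k$ is the first index attaining the maximum. The sets
$$K_k=L_k\cap\{u-\ell_k\le\varepsilon\}$$
are convex and disjoint. Put $\tau_k=\rho(K_k)$, and keep only the indices with $\tau_k\ge n^{-2}$. Their masses add up to at least $1-\delta-1/n$.

Let $\pi_k=\rho(\cdot\mid K_k)$, with mean $c_k\in K_k$. By convexity, $K_k'=(1-s)c_k+sK_k$ is contained in $K_k$, so the sets $K_k'$ are disjoint. Our choice of $s$ gives $\alpha-1\le\eta/(2\log n)$. By (1) and Proposition 1(a),
$$\rho_s(K_k')\ge\tau_k^\alpha\ge\tau_k\,n^{-2(\alpha-1)}\ge(1-\eta)\tau_k .$$
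Thus $\bigcup_kK'_k$ has $\rho_s$-measure at least $1-\delta-\eta-1/n$.

Proposition 1(a) also shows that $t_z\in\mathcal G(\pi_k,w)$ for $z\in K_k'$, where
$$w=\frac{\varepsilon}{1-s}\le\frac{8\kappa\log n}{\eta}\,\varepsilon .$$
Apply Proposition 2(c) for each $k$, and let $\mathbf T$ be the union of the resulting sequences. Then $|T_j|\le n^{17+2^j}$, so $\mathbf T$ is $n^{18}$-admissible. Moreover $Z_{n^{18},\mathbf T}(\nabla u(z))\le Cw$ for almost every $z\in\bigcup_kK'_k$. $\blacksquare$

### C. From optimal quantizers to polyhedral approximations

We now measure the error in mean. Let $\sigma$ be a probability measure with $\sigma\le B\rho$; the main case is $\sigma=\rho$ and $B=1$. Put
$$\mathcal E^\sigma(S)=\int(u-u_S)\,d\sigma,$$
and let $\mathcal E_n^\sigma$ be the infimum of $\mathcal E^\sigma(S)$ over all sets of at most $n$ affine minorants.

**Theorem 4.** *Under the standing assumption, let $0<s<1$, $0<\eta\le1$ and $B\ge1$. There is an exponent $a=a(\kappa,s,\eta)$ with the following property. Let $S$ be an optimal $m$-quantizer of $\hat\mu_s$, with $m\ge(Bn)^a$. Then for every probability measure $\sigma\le B\rho$, some $S'\subset S$ with $|S'|\le n$ satisfies*
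$$\mathcal E^\sigma(S')\le\frac1{1-s}\Big((1+\eta)\,\mathcal E_n^\sigma+\frac{4\kappa\Lambda}{n}\Big).$$

The proof uses the following properties of optimal quantizers.

**Proposition 3.** *Let $0<s<1$ and $\Lambda_s=4\kappa\Lambda/(1-s)$. Then*
$$\int\|u-\ell\|_{L_2(\rho)}^2\,d\hat\mu_s(\ell)\le\Lambda_s^2.\tag{5}$$
*Every optimal $m$-quantizer $S$ of $\hat\mu_s$ has an atom $\ell_*$ with $\|u-\ell_*\|_{L_2(\rho)}\le\Lambda_s$. If the ball of center $\ell$ and radius $R$ has $\hat\mu_s$-mass at least $\beta>0$, then*
$$\operatorname{dist}(\ell,S)\le2R+\Lambda_s\sqrt{2/(m\beta)}.\tag{6}$$

*Proof.* Subtracting $t_0$, we may assume that $u\ge0=u(0)$. Write $t_{sx}=(q,p)$. Then $p\ge0$, and
$$0\le t_{sx}(sx)=s\,t_{sx}(x)-(1-s)p\le s\,u(x)-(1-s)p .$$
So $p\le s\,u(x)/(1-s)$. Since $\langle q,\cdot\rangle\le u+p$ and $\xi_0$ is centered,
$$|q|/\sqrt{2\pi}=\mathbb E\langle q,G\rangle_+\le\mathbb E\langle q,\xi\rangle_+\le\Lambda+p .$$
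Hence $\|u-t_{sx}\|_{L_2(\rho)}\le\Lambda+p+\kappa|q|\le4\kappa(\Lambda+p)$. Taking the $L_2(\rho)$ norm in $x$ proves (5).

The atoms of $S$ are conditional means, so (5) and Jensen's inequality provide $\ell_*$. Affine functions satisfy $|\ell|\le\|\ell\|_{L_2(\rho)}$. Therefore (5) also bounds the variance of $\hat\mu_s$ by $\Lambda_s^2$.

Let $D_m=\mathcal Q_m^2(\hat\mu_s)^2$. We claim that $D_m-D_{m+1}\le2\Lambda_s^2/m$. Take an optimal $(m+1)$-quantizer, with atoms $a_i$ and masses $\nu_i$. We may assume that it has $m+1$ atoms, since otherwise $D_m=D_{m+1}$. If $\bar a$ is the mean of $\hat\mu_s$, then $\sum_i\nu_i|a_i-\bar a|^2\le\Lambda_s^2$. Replace the two atoms with the smallest terms in this sum by $\bar a$. The cost increases by at most those two terms, which proves the claim.

Finally, suppose that $R'=\operatorname{dist}(\ell,S)\ge2R$. Adding $\ell$ to $S$ lowers the cost by at least
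$$\beta\big((R'-R)^2-R^2\big)\ge\beta(R'-2R)^2 .$$
This gain is at most $D_m-D_{m+1}$, and (6) follows. $\blacksquare$

*Proof of Theorem 4.* Fix $E>\mathcal E_n^\sigma$. Choose minorants $\ell_1,\dots,\ell_n$ with error less than $E$, and let $L_k$ be their cells as in the proof of Theorem 3. Ignore the cells of zero mass. Put $\sigma_k=\sigma(L_k)$ and $\pi_k=\sigma(\cdot\mid L_k)\le(B/\sigma_k)\rho$.

Choose $\varepsilon_k>0$ with $\ell_k\in\mathcal G(\pi_k,\varepsilon_k)$ and $\sum_k\sigma_k\varepsilon_k\le E$. Let $w_k=\frac{1+\eta}{1-s}\varepsilon_k$ and $\mathcal G_k=\mathcal G(\pi_k,w_k)$. Proposition 1(b) gives
$$\hat\mu_s(\mathcal G_k)\ge\Big(\frac{\eta\sigma_k}{2B}\Big)^\alpha.\tag{7}$$

Call a cell *light* if $\sigma_k<1/(4Bn^3)$. The light cells have total mass at most $1/(4Bn^2)$. We use the atom $\ell_*$ on all of them. By the Cauchy–Schwarz inequality, they contribute at most $\Lambda_s/(2n)$ to the error.

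Now let $L_k$ be any other cell, and let $c_k$ be the mean of $\pi_k$. Set
$$\tau=\frac1{4B^2n^3},\qquad b=\sqrt{1+2\kappa^2\log(1/\tau)},\qquad r=\frac{\eta w_k}{b}.$$
Then $\pi_k\le\rho/\tau$, and $1+|c_k|^2\le b^2$ by (1).

By Proposition 2(a), the slopes of $\mathcal G_k$ lie in at most $16\tau^{-2}e^{8b^2/\eta^2}$ balls of radius $r$. Consider the elements of $\mathcal G_k$ with slope in one such ball. By (2), their intercepts $p=\langle q,c_k\rangle-\ell(c_k)$ lie in an interval of length at most $2r|c_k|+w_k\le3w_k$. Cut this interval into $\lceil3b/\eta\rceil$ parts of length at most $r$.

We have split $\mathcal G_k$ into sets of diameter at most $3r$. By (7), one of them has mass at least
$$\beta=\frac{(\eta\tau/2)^\alpha\,\tau^2\,e^{-8b^2/\eta^2}}{16\lceil3b/\eta\rceil}.$$
Pick $\ell$ in that set. By (6), some $\ell'\in S$ satisfies $|\ell-\ell'|\le6r+\Lambda_s\sqrt{2/(m\beta)}$. Since $|\ell(c_k)-\ell'(c_k)|\le b\,|\ell-\ell'|$, we get
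$$\int(u-\ell')\,d\pi_k\le(1+6\eta)w_k+b\Lambda_s\sqrt{2/(m\beta)} .$$

The last term is at most $\Lambda_s/(2n)$ when $m\ge8n^2b^2/\beta$. Since $Bn\ge2$ and $1/\tau\le(Bn)^5$, this threshold is at most $(Bn)^a$ with
$$a=C\big(\alpha\log(2/\eta)+\kappa^2/\eta^2\big).$$

We have selected at most one atom per cell. Summing over the cells gives
$$\mathcal E^\sigma(S')\le\frac{1+13\eta}{1-s}\,E+\frac{\Lambda_s}{n}.$$
As $S$ has finitely many subsets, we may let $E$ decrease to $\mathcal E_n^\sigma$. Replacing $\eta$ by $\eta/13$ completes the proof. $\blacksquare$

Independent samples can be used in place of the optimal quantizer. They require only evaluations of $u$ and $\nabla u$.

**Theorem 5.** *Under the standing assumption, let $0<s<1$, $0<\eta\le1$ and $\sigma\le B\rho$. Let $S$ consist of the tangents at $m$ independent points of law $\rho_s$. Then*
$$\mathbb E\min_{S'\subset S,\,|S'|\le n}\mathcal E^\sigma(S')\le\frac1{1-s}\Big((1+\eta)\,\mathcal E_n^\sigma+4\kappa B\Lambda\sqrt{\frac{2n}{\eta\,m^{1/\alpha}}}\Big).$$

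*Proof.* Keep the notation that led to (7). On $L_k$, use an element of $S\cap\mathcal G_k$ if there is one. These cells contribute at most $\frac{1+\eta}{1-s}E$.

Let $U$ be the union of the other cells. By (7) and the bound $xe^{-x^\alpha}\le1$ for $x\ge0$,
$$\mathbb E\,\sigma(U)\le\sum_k\sigma_k\exp\Big(-m\Big(\frac{\eta\sigma_k}{2B}\Big)^\alpha\Big)\le\frac{2Bn}{\eta\,m^{1/\alpha}} .$$
On $U$, use the first sampled tangent. By (5) and the Cauchy–Schwarz inequality, its expected contribution is at most $\Lambda_s\sqrt{B\,\mathbb E\,\sigma(U)}$. Let $E$ decrease to $\mathcal E_n^\sigma$. $\blacksquare$

**Remark 1.** Theorems 4 and 5 reduce polyhedral approximation to the pruning of a list of polynomial length. For $\sigma=\rho$, start from $t_0$ and add elements of $S$ greedily. By supermodularity, each step multiplies the excess over $\mathcal E^\rho(S')$ by at most $1-1/n$, as in [22]. Hence $\lceil n\log n\rceil$ steps reach the stated bounds up to an extra $\Lambda/n$.

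**Remark 2.** By Stirling's formula, the uniform measure on the ball of radius $\sqrt d$ is at most $3\sqrt d\,\gamma$. Both theorems therefore apply to bounded densities on this ball, with a list whose length is polynomial in $n$ and $d$.

**Remark 3.** The masses of $\hat\mu_s$ matter, and the unweighted $k$-center rule of [1] has no similar guarantee. Take $\rho=\gamma$ and
$$u(x)=\max\big(|x_0|,\ \max_{1\le i\le N}2(x_i-R)\big).$$
The pieces $\pm x_0$ form the unique closest pair, so farthest-point selection of $m\le N+1$ pieces omits one of them. As $R\to\infty$, its error stays above $1/2$, while $\mathcal E_2^\gamma\to0$ and $\Lambda$ stays bounded.

## IV. Applications

In this section $\rho=\sigma=\gamma$.

### A. Approximation of convex bodies in mean width

Let $K\subset\mathbb R^d$ be a nonempty compact convex set, and let $u=h_K$. Then $\mu=\mu_1$ is the law of the support point of $K$ in a random direction, that is, the normalized Gauss curvature measure of $K$. The optimal mean error is
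$$\Delta_n(K)=g(K)-\max_{S\subset K,\ |S|\le n}g(S),$$
and $g$ is proportional to the mean width.

Comparison with a segment gives $\operatorname{diam}K\le\sqrt{2\pi}\,g(K)$. By Gaussian concentration,
$$\Lambda\le\big(g(K)^2+(\operatorname{diam}K)^2\big)^{1/2}\le3g(K).\tag{8}$$
Write
$$\Sigma_n^r(\mu)=\sum_{j\ge0}\sqrt{2^j\log n}\;\mathcal Q^r_{n^{2^j}}(\mu).$$

**Corollary 1.** *For every such $K$, in every dimension, the following hold.*

*(a) We have*
$$\Delta_n(K)\le5\,\Sigma_n^2(\mu),\qquad\Sigma^{1/3}_{n^{20}}(\mu)\le C\Big(\Delta_n(K)\log n+\frac{g(K)}{n^3}\Big).$$

*(b) For $0<\eta\le1$ there is $a(\eta)$ such that every optimal $m$-quantizer of $\mu$, with $m\ge n^{a(\eta)}$, contains a set $S'$ of at most $n$ points satisfying*
$$g(K)-g(S')\le(1+\eta)\Delta_n(K)+16\,g(K)/n .$$

*Proof.* Part (b) follows from (8) and Theorem 4, with both $s$ and $\eta$ replaced by $\eta/4$.

For the first inequality of (a), let $Y=\nabla h_K(G)$. Let $Y_j\in K$ be its nearest point in an optimal $n^{2^j}$-quantizer. Then $Y_j\to Y$ in $L_2$, and
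$$\Delta_n(K)\le\mathbb E\langle G,Y-Y_0\rangle=\sum_{j\ge0}\mathbb E\langle G,Y_{j+1}-Y_j\rangle .$$
The pair $(Y_j,Y_{j+1})$ has entropy at most $3\cdot2^j\log n$. So (1) gives
$$\mathbb E\,\big|\mathbb E[G\mid Y_j,Y_{j+1}]\big|^2\le6\cdot2^j\log n .$$
Also $\|Y_{j+1}-Y_j\|_{L_2}\le2\mathcal Q^2_{n^{2^j}}(\mu)$. The Cauchy–Schwarz inequality concludes, since $2\sqrt6<5$.

For the second inequality, fix $\Delta>\Delta_n(K)$. Markov's inequality gives $\mathcal P_n(u,\delta)\le\Delta/\delta$. Apply Theorem 3 with $\delta=\eta=2^{-i}$ for each integer $0\le i\le\log_2n$, and apply Theorem 1 to $K$. This yields at most $n^2$ sequences, whose union $\mathbf T$ is $n^{20}$-admissible. The function $Z=Z_{n^{20},\mathbf T}$ satisfies $Z\le Cg(K)$ on $K$, and
$$\mu\big(Z>C\,4^i\Delta\log n\big)\le3\cdot2^{-i}\qquad(0\le i\le\log_2n).$$
Since $4^{1/3}<2$, it follows that
$$\int Z^{1/3}d\mu\le C(\Delta\log n)^{1/3}+C\,g(K)^{1/3}/n .$$
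The reverse Minkowski inequality in $L_{1/3}$ gives $\Sigma^{1/3}_{n^{20}}(\mu)\le(\int Z^{1/3}d\mu)^3$, which concludes. $\blacksquare$

**Remark 4.** Consider a family of convex bodies, of arbitrary dimensions, with $g(K)\le1$. Then $\Delta_n(K)$ decays like some power of $n$, uniformly over the family, if and only if $\mathcal Q_n^2(\mu)$ does. This follows from part (a) and the bound $\mathcal Q_n^2(\mu)^2\le(\operatorname{diam}K)^{5/3}\mathcal Q_n^{1/3}(\mu)^{1/3}$. In this sense, the two problems escape the curse of dimensionality on exactly the same families.

### B. Sharpness of the comparison of values

**Proposition 4.** *Fix $0<\delta<1/4$.*

*(a) There is $c_\delta>0$ such that, for all large $n$ and every $m\ge2$, some sublinear $u$ satisfies*
$$\Gamma_m(\mu_1,\tfrac12)>c_\delta\log n\;\mathcal P_n(u,\delta).$$

*(b) For every $m\ge2$ and all large $d$, some convex $u$ on $\mathbb R^d$ satisfies $\mathcal P_2(u,\delta)\le2d^{1/4}$ and $\Gamma_m(\mu_1,\frac12)\ge\sqrt d/12$.*

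Thus no increase of the budget removes the logarithm in Theorem 3. For general $u$, no increase of the budget removes the contraction either.

*Proof.* Suppose that a probability measure $\mu$ dominates $4/5$ times the uniform law on a sphere of radius $R$ in a $k$-dimensional subspace. We claim that, for $k$ large in terms of $m$,
$$\Gamma_m(\mu,\tfrac12)\ge R\sqrt k/12.\tag{9}$$
A set of $\mu$-measure at least $1/2$ contains at least $3/8$ of the sphere. By the cap bound, a ball of radius $R/2$ contains at most a fraction $e^{-k/8}$ of the sphere. Choose $j$ with $k/32<2^j\log m\le k/16$. For any $m$-admissible $\mathbf T$, some point of the set is then at distance at least $R/2$ from $T_j$. This proves (9).

(a) Let $M(x)=\max_{i\le n}x_i$ on $\mathbb R^n$, and define $b$ by $\gamma(M\le b)=9/10$. By classical extreme value theory, $b\sim\sqrt{2\log n}$ and $b(M-b)$ converges in law. On $\mathbb R^n\times\mathbb R^k$, take
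$$u(x,x')=\max\big(M(x),\ b|x'|/\sqrt k\big).$$
As $k\to\infty$, the difference between $u-M$ and $(b-M)_+$ tends to $0$ in probability. Hence $\mathcal P_n(u,\delta)\le C_\delta/b$ for large $k$.

The second term of $u$ attains the maximum with probability tending to $9/10$, independently of the direction of $x'$. So (9) applies with $R=b/\sqrt k$ and gives $\Gamma_m(\mu_1,\frac12)\ge b/12$.

(b) Take $u(x)=(|x|-\sqrt d+d^{1/4})_+$. With probability tending to $1$, we have $0<u(G)\le2d^{1/4}$. Use the minorant $0$, and apply (9) with $R=1$ and $k=d$. $\blacksquare$

**Remark 5.** The restriction to minorants is also needed. The function $|x|$ is within distance $1$ of a constant in $L_2(\gamma)$, yet (9) gives $\Gamma_m(\mu_1,\frac12)\ge\sqrt d/12$ for large $d$. Some polynomial change of budget is needed as well: for $|x|$ in the plane, $\mathcal P_n(u,\delta)=O(n^{-2})$, while $\Gamma_m(\mu_1,\frac12)$ is at least of order $1/m$.

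### C. Trial points chosen in advance

Many dynamic programming schemes compute tangents at points that are fixed before the function is known. Contracted Gaussian samples are asymptotically the best such choice.

**Theorem 6.** *Let $\rho=\gamma$, $\theta>1$ and $\omega_\theta=\sqrt\theta/(\sqrt\theta-1)$.*

*(a) If $\omega>\omega_\theta$, there is $s\in(0,1)$ such that the set $S$ of tangents at $\lfloor n^\theta\rfloor$ independent points of law $\rho_s$ satisfies*
$$\mathbb E\,\mathcal E^\gamma(S)\le\omega\,\mathcal E_n^\gamma+o(1)\,\Lambda$$
*as $n\to\infty$, uniformly in $d$ and $u$.*

*(b) If $1\le\omega<\omega_\theta$, there is $c_0>0$ such that the following holds for all large $n$. For every deterministic or random family of at most $n^\theta$ nonzero points of $\mathbb R^n$, there is a sublinear $u$ with $\Lambda>0$ whose set $S$ of tangents at these points satisfies*
$$\mathbb E\,\mathcal E^\gamma(S)\ge\omega\,\mathcal E_n^\gamma+c_0\Lambda .$$

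*Proof.* (a) Choose $s\in(\theta^{-1/2},1)$ and $\eta\in(0,1]$ with $(1+\eta)/(1-s)\le\omega$. Since $1/\alpha=s^2$ and $\theta s^2>1$, the additive term in Theorem 5 is $o(1)\Lambda$.

(b) Choose $a>\sqrt\theta$ with $a/(a-1)>\omega$. Then choose $\lambda\in(0,1)$ with $\lambda^2\ge1+\theta-a^2$. With $b=\sqrt{2\log n}$ and $v(x)=\max_{i\le n}x_i/b$, define
$$u(x)=\lambda v(x)+(1-\lambda)\max\big(v(x),\ a|x|/\sqrt n\big).$$
Both $v(G)$ and $|G|/\sqrt n$ tend to $1$ in $L_1$. Hence $\int u\,d\gamma\to\lambda+(1-\lambda)a$. Since $v\le u$ has $n$ pieces,
$$\mathcal E_n^\gamma\le(1-\lambda)(a-1)+o(1).\tag{10}$$
By (8), $\Lambda$ is bounded.

Apply an independent uniform rotation to the trial points. Almost surely, $u$ is differentiable at all of them. At a point $z$ with $v(z)>a|z|/\sqrt n$, the tangent is $x_i/b$ for some $i$. Let $I$ be the set of indices obtained in this way. The cap bound gives
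$$\mathbb E|I|\le n^{\theta}\cdot n\cdot n^{-a^2}\le n^{\lambda^2}.$$
Every other tangent has the form $\lambda x_i/b+\langle y,x\rangle$ with $|y|\le a/\sqrt n$. Therefore
$$u_S(x)\le\lambda+\sum_{i\in I}\Big(\frac{x_i}b-\lambda\Big)_++\sum_{i\le n}\Big(\frac{x_i}b-1\Big)_++\max_y|\langle y,x\rangle|,$$
where $y$ ranges over at most $n^\theta$ vectors. Using $\mathbb E(G_1-r)_+\le e^{-r^2/2}$ for $r\ge0$, we obtain
$$\mathbb E\int u_S\,d\gamma\le\lambda+\frac2b+a\sqrt{\frac{2\log(2n^\theta)}{n}}=\lambda+o(1).$$

Thus $\mathbb E\,\mathcal E^\gamma(S)\ge(1-\lambda)a-o(1)$. By (10), this exceeds $\omega\,\mathcal E_n^\gamma$ by a positive constant for large $n$. Rotating the points is equivalent to rotating $u$, which changes neither $\mathcal E_n^\gamma$ nor $\Lambda$. Some fixed rotation of $u$ therefore has the required property. $\blacksquare$

## V. Conclusion

For approximation from below, under Gaussian or Gaussian-smoothed subgaussian measures, the duality between polyhedral approximation and quantization holds with constants independent of the dimension. For sublinear functions, the optimal values agree up to a sharp factor $\log n$, after a polynomial change of budget and a small change of confidence. For every convex function in $L_2(\rho)$, an optimal quantizer of polynomial size of the contracted and lifted Monge–Ampère measure contains a near-optimal set of $n$ pieces, up to a small additive error.

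The exponents in Theorems 3 and 4 have not been optimized. We do not know whether analogous results hold for every log-concave reference measure.
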